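# Existence of Linear Lazy Lexicographic Ranking Supermartingales Is Undecidable over the Integers and ∃ℝ-Complete over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lazy* and *ε-fixable* lexicographic ranking supermartingales, introduced by Takisaka, Zhang, Wang and Liu, certify almost-sure termination under a weak non-negativity condition. Their synthesis algorithm covers only a subclass, given by the *multiple-choice leftward condition* (MCLC). We show that complete synthesis breaks down immediately beyond this subclass.

We ask whether a given linear program with fair coins has a linear lazy certificate. Over integer variables this problem is $\Sigma^0_1$-complete. Over real variables it is $\exists\mathbb R$-complete if coefficients may be real, and equivalent to Hilbert's tenth problem over $\mathbb Q$ if they must be rational. The lower bounds need only one program variable and two lexicographic dimensions, and they also hold for ε-fixable certificates with $\varepsilon\ge1$. With two variables and three dimensions, they hold as soon as MCLC is relaxed by any fixed relative tolerance $\theta\in(0,1)$, whereas $\theta=0$ is decidable. In that form they extend to every local proof rule that is sound for all fair-coin programs and accepts deterministic descent and sufficiently small fair bets.

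## 1 Introduction

**Background 1: Complete synthesis of linear certificates.** Linear termination certificates are attractive because one can usually decide whether they exist. For linear *lexicographic ranking functions* (LexRFs) with single-component non-negativity [6], existence is in PTIME over the rationals and coNP-complete over the integers [3]. For probabilistic programs with real variables, linear programming (LP) is complete for strongly non-negative linear *lexicographic ranking supermartingales* (LexRSMs) [1], and for generalized ones under bounded sampling [7]. When such an algorithm fails, the user learns that no certificate of that kind exists for the given invariant.

**Background 2: LexRSMs with lazy lower bounds.** Single-component non-negativity alone is unsound for probabilistic programs [7, 11]. Takisaka et al. [20] found two ways to restore soundness. An *ε-fixable* LexRSM keeps its ranking property when its negative values are replaced by $-\varepsilon$. A *lazy* LexRSM (LLexRSM) satisfies *stability at negativity*: a negative component cannot become non-negative while it is still in use.

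Neither condition translates directly into an LP. The algorithm of [20] therefore imposes the stronger condition MCLC. To the left of the ranking dimension, it requires each component to be either always non-negative or non-increasing under *every* outcome of a step.

**Problem: Synthesis beyond MCLC.** MCLC rejects steps that are plainly harmless, such as a fair coin that turns the value $-100$ into $-99$ or $-101$. One might hope that a better encoding would admit such steps, perhaps at exponential cost.

> *KEY PROBLEM: Can the existence of a linear LLexRSM be decided? If not, how much of the gap between MCLC and LLexRSM can a complete algorithm cover?*

**Contributions.** We work with linear programs that have nondeterministic branching and whose only randomness is a fair coin. Our results fall into three groups.

- First, we classify the existence problem for linear LLexRSMs (Cor. 7.2). The lower bounds in the table hold for one program variable and two dimensions, and also for ε-fixable maps with $\varepsilon\ge 1$ (Thm. 6.3).

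  | Variables | Coefficients | MCLC | LLexRSM |
  |---|---|---|---|
  | integer | real or rational | decidable | $\Sigma^0_1$-complete |
  | real | real | decidable | $\exists\mathbb R$-complete |
  | real | rational | decidable | equivalent to Hilbert's tenth problem over $\mathbb Q$ |

  The last problem is undecidable according to the recent preprints [4, 16].

- Second, we show that MCLC lies on a sharp boundary. Allow a component with value $y$ to grow by at most $\theta|y|$ in the worst case, so that MCLC is the case $\theta=0$. For every fixed $\theta\in(0,1)$, all three lower bounds hold with two variables and three dimensions (Cor. 6.2).

- Third, we show that redesigning the lazy condition does not help. Consider any proof rule that inspects one step of one component at a time and is sound for all fair-coin programs, linear or not. If it accepts deterministic descent and fair bets of relative size at most some $\theta>0$, then the same two-variable lower bounds apply (Thm. 4.4, Cor. 6.2).

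Every state of our hard programs is reachable, so better invariants cannot help. On the other hand, these programs terminate for trivial reasons. The results concern the *existence of certificates*, and do not exclude a terminating prover that handles a larger class of programs by other means.

## 2 Key Observations with Examples

**A stable coin toss multiplies coefficients.** Consider the statement
$$\textbf{if prob}(0.5)\ \textbf{then}\ (x,y):=(x+y,\ x)\ \textbf{else}\ (x,y):=(x-y,\ 2y-x)\ \textbf{fi}.$$
The two outcomes average to $(x,y)$. Every function $\eta=ax+by$ is therefore preserved in expectation.

Stability at negativity is far more selective. Both branches must map the half-plane $\{\eta<0\}$ into itself, so each must multiply $\eta$ by a positive number. The only solutions are the multiples of $\varphi x+y$, where $\varphi$ is the golden ratio, and the two factors are $\varphi$ and $\varphi^{-2}$.

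In general, stability can force two pairs of unknown coefficients $(u,a)$ and $(b,c)$ to be proportional. This is the quadratic equation $uc=ab$.

**Over the integers, a stable coin toss bounds denominators.** Let $\eta=x+ty+\frac12$ with $t$ unknown, and let a coin change $\eta$ by $\pm\frac14$. Stability says that no integer point has $\eta\in[-\frac14,0)$. This holds if $t$ is an integer. It fails if $t$ is irrational or has a large denominator.

**Forcing a certificate to face the coins.** These observations suggest an encoding of Diophantine equations. The obstacle is the freedom of a lexicographic certificate: it may rank an inconvenient transition early and ignore it in all later dimensions.

In §5 we build a set of transitions in which only one, called $\tau_*$, can be ranked first. The component that ranks $\tau_*$ has to respect all the others, and its coefficients then solve the equations.

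## 3 Preliminaries

**Notations.** Program variables $x=(x_1,\dots,x_d)$ range over $\mathbb D^d$, where $\mathbb D$ is $\mathbb Z$ or $\mathbb R$. The unit vectors are $e_1,\dots,e_d$. As in [20], a "linear" function of program variables may have a constant term.

### 3.1 Syntax and Semantics of Probabilistic Programs

We use a fragment of the probabilistic control flow graphs (pCFGs) of [20]. A *coin pCFG* has finitely many locations and guarded transitions. A transition is of one of two kinds.

- An *assignment* has one target location and updates at most one variable.
- A *toss* updates nothing and moves to one of two locations, with probability $1/2$ each.

The pCFG is *linear* if its updates are linear and its guards are conjunctions of strict or weak linear inequalities, all with integer coefficients.

A *state* is a pair $(\ell,x)$, and every state has an enabled transition. All states at $\ell_{\rm in}$ are initial. The only transition from $\ell_{\rm out}$ is a self-loop $\tau_{\rm out}$. The pCFG is *almost-surely terminating* (AST) if it reaches $\ell_{\rm out}$ with probability 1 from every initial state under every scheduler.

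An *invariant* is a set of states that contains the initial states and is closed under transitions. As an input to an algorithm, it is given by one conjunction of linear inequalities per location.

### 3.2 Lexicographic Ranking Supermartingales

Fix an invariant $I$. A *map* is a measurable function $\eta=(\eta_1,\dots,\eta_n)$ from states to $\mathbb R^n$, together with a level $\mathsf{Lv}(\tau)\in\{1,\dots,n\}$ for each $\tau\ne\tau_{\rm out}$. We put $\mathsf{Lv}(\tau_{\rm out})=0$. The map is *linear* if it is linear at each location. Dimension $k$ is *live* at a state if some transition enabled there has level at least $k$.

In the next two definitions, $\tau$ ranges over transitions other than $\tau_{\rm out}$, $s$ over the states of $I$ where $\tau$ is enabled, and $s'$ over the successors of $s$ via $\tau$.

**Definition 3.1 (SC, lazy and fixable LexRSM maps [20]).** An *SC-LexRSM map* is a map that satisfies $\eta_{\mathsf{Lv}(\tau)}(s)\ge0$ and the *ranking condition*
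$$\mathbb E[\eta_k(s')]\le\eta_k(s)-\mathbf 1_{k=\mathsf{Lv}(\tau)}\qquad(k\le\mathsf{Lv}(\tau)).$$

- It is an *LLexRSM map* if, whenever $k<\mathsf{Lv}(\tau)$ and $\eta_k(s)<0$, either $\eta_k(s')<0$ or $k$ is not live at $s'$.
- It is *ε-fixable* if the ranking condition still holds after every value that is negative, or whose dimension is not live, is replaced by $-\varepsilon$.

Fixability is formalized in [20] for stochastic processes. The above is its version for maps.

**Definition 3.2 ($\theta$-MCLC).** Let $\theta\in[0,1)$. An SC-LexRSM map satisfies *$\theta$-MCLC* if, for each $k$, one of the two inequalities
$$\eta_k(s)\ge0,\qquad\qquad \eta_k(s')\le\eta_k(s)+\theta\,|\eta_k(s)|$$
holds for all $\tau$ with $\mathsf{Lv}(\tau)>k$ and all $s,s'$.

The MCLC of [20] is $0$-MCLC.

For a class $\mathcal N$ of maps and a subfield $K\subseteq\mathbb R$, the problem $\mathrm{Exist}(\mathcal N,\mathbb D,K)$ is as follows. Given a linear coin pCFG over $\mathbb D$ with an invariant, decide whether it has a linear map in $\mathcal N$, of any dimension, with coefficients in $K$.

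### 3.3 Polynomial Equations

We reduce from the problem of whether $P\in\mathbb Z[y_1,\dots,y_n]$ has a root.

- For integer roots, it is $\Sigma^0_1$-complete [14].
- For real roots and degree at most 4, it is complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the existential theory of the reals [17].
- For rational roots, it is Hilbert's tenth problem over $\mathbb Q$, written $\mathrm{H10}(\mathbb Q)$. None of our proofs uses its undecidability.

We put $P$ in a standard normal form. Substitute $y_j=t_{2j}-t_{2j+1}$ and write $2P=P_1-P_2$, where $P_1,P_2$ are nonzero polynomials with positive even coefficients. Compute $P_1+2$ and $P_2+2$ from $t_1=2$ and $t_2,\dots,t_{2n+1}$ by additions and multiplications. Use a fresh unknown for each intermediate result and a common unknown for the two outputs.

This gives a system $A_P$ of equations of the shapes
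$$t_1=2,\qquad t_i+t_j=t_k,\qquad t_it_j=t_k,$$
in polynomial time if $\deg P\le4$. It has two properties.

- **(A1)** Every real solution $t$ gives a root $y_j=t_{2j}-t_{2j+1}$ of $P$.
- **(A2)** Every real root $y$ arises from a solution with $t_i\ge2$ and $t_i\in\mathbb Z[y_1,\dots,y_n]$ for all $i$.

For (A2), take each $t_{2j+1}$ to be a large integer. Both properties survive if we add unknowns and equations that compute powers of the $t_i$.

## 4 Lazy-Like LexRSMs

To treat many LexRSM notions at once, we place them between a very restrictive class and a very permissive one. Proofs for this section are in Appendix A.

**Definition 4.1 (profile, local rule).** For $k\le\mathsf{Lv}(\tau)$, the *profile* of a map at $(\tau,s,k)$ records:

- whether it is *ranked*, that is, whether $k=\mathsf{Lv}(\tau)$;
- the current value $y=\eta_k(s)$;
- the joint law of the next value $Y=\eta_k(s')$ and of whether $k$ is live at $s'$.

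A profile is *admissible* if $\mathbb EY\le y$ and, when it is ranked, also $\mathbb EY\le y-1$ and $y\ge0$.

A *local rule* is a set $R$ of admissible profiles. An *$R$-map* is a map whose profiles all lie in $R$. The rule is *sound* if every coin pCFG with an $R$-map is AST, with no linearity assumed of either.

The three classes of Def. 3.1 are all given by local rules.

**Definition 4.2 (gentle, stable, lazy-like).** Let $\theta\in(0,1)$ and $B\ge0$.

1. An admissible profile is *$\theta$-gentle* if $Y$ is constant, or if it is unranked and $Y=y\pm z$ with probability $1/2$ each, where $|z|\le\theta|y|$. A map is *$\theta$-gentle* if all its profiles are.
2. A *recovery* is an admissible unranked profile in which $y<0$, the dimension surely stays live, and $Y\ge0$ with positive probability. An SC-LexRSM map is *$B$-stable* if it has no recovery with $y<-B$.
3. A class of maps is *lazy-like* if, for some $\theta$ and $B$, it contains all $\theta$-gentle maps and only $B$-stable maps.

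**Proposition 4.3 (the known notions are lazy-like).** *Let $\theta\in(0,1)$ and $\varepsilon\ge1$. On coin pCFGs, each of the following classes contains all $\theta$-gentle maps and only $0$-stable maps: LLexRSM maps, ε-fixable maps, and maps with $\theta$-MCLC.*

For a local rule, the stability requirement follows from soundness.

**Theorem 4.4 (sound local rules are lazy-like).** *If a sound local rule $R$ contains all $\theta$-gentle profiles for some $\theta\in(0,1)$, then the class of $R$-maps is lazy-like.*

## 5 Bet Systems and Their Realization

This section turns constraints on coefficients into programs. Let $d\in\{1,2\}$, and let $v=(v_1,\dots,v_m)$ be real unknowns. A *form* is an expression $\lambda_0(v)+\sum_{i=1}^d\lambda_i(v)x_i$, where each $\lambda_i$ is homogeneous linear with integer coefficients.

**Definition 5.1 (bet system).** A *bet system* consists of finitely many *side conditions* $\lambda(v)=0$ or $\lambda(v)\ge0$, with $\lambda$ as above, and finitely many *bets*, which are pairs $(H,D)$ of forms. Suppose that $v$ satisfies the side conditions and that $v_1\ge1$.

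- We call $v$ a *$\theta$-gentle solution* if $|D|\le\theta|H|$ on $\mathbb D^d$ for every bet.
- For $C\in\mathbb R$, we call $(v,C)$ a *$B$-stable solution* if, for every bet and every $x\in\mathbb D^d$,
$$H(x)+C<-B\ \Longrightarrow\ H(x)+|D(x)|+C<0.\tag{1}$$

A bet stands for a toss from $H$ to $H\pm D$. The offset $C$ appears because the ranking condition is unchanged when a constant is added to a component.

**Theorem 5.2 (realization of bet systems).** *From a bet system one can compute in polynomial time a linear coin pCFG with $d$ variables, all of whose states are reachable, such that the following hold for both choices of $\mathbb D$.*

*(a) A $\theta$-gentle solution $v$ yields a linear $\theta$-gentle map with coefficients in $\mathbb Z+\sum_i\mathbb Zv_i$. Its dimension is 3 if $d=2$, and 2 if $d=1$.*

*(b) A linear $B$-stable map of any dimension yields a $B$-stable solution $(v,C)$ in which every $v_i$ is a coefficient of the map.*

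*Proof.* **Normalization.** We add unknowns that name integer combinations of the given ones. Zero is named by $v+v=v$, negatives by sums equal to zero, and multiples by repeated doubling. So we may assume the following.

- Each side condition is $v_i+v_j=v_k$ or $v_i\ge0$.
- For each bet, the side equations identify the value of each of $H$, $H+D$, $H-D$ at each of $0,e_1,\dots,e_d$ with an unknown.

**Locations.** A *block* $b$ is a pair of locations $b^+,b^-$, labeled by a form. A *pin* $(b,p,c,i)$ records that the label of $b$ should equal $cv_i$ at the point $p$. The blocks are as follows.

- For each unknown, there is a block $V_i$ with label $v_ix_1$ and no pins.
- For each equation $v_i+v_j=v_k$, there is a block with label $2v_i+(v_j-v_i)x_1$. It is pinned to $2v_i$, $v_k$, $2v_j$ at $0$, $e_1$, $2e_1$, respectively.
- For each bet, there are three fresh blocks with labels $H$, $H+D$, $H-D$. Each is pinned at $0,e_1,\dots,e_d$ to the unknowns that name its values.

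The remaining locations are $\ell_{\rm in}$, $\ell_{\rm out}$ and a hub $h$.

**Transitions.** The *core* transitions are listed below. For $d=1$, omit (T7) and every mention of $x_2$.

| | For each | Source → target | Guard | Update |
|---|---|---|---|---|
| (T1) | block $b$ | $b^+\to b^-$ | true | none |
| (T2) | bet | toss from $H^+$ to $(H\pm D)^+$ | true | none |
| (T3) | pin $(b,p,c,i)$ | $V_i^+\to b^+$ | $x_1=c,\ x_2=p_2$ | $x_1:=p_1$ |
| (T4) | pin $(b,p,c,i)$ | $b^-\to V_i^-$ | $x=p$ | $x_1:=c$ |
| (T5) | $i$ | $h\to V_i^+$ | $x_1=1$ | $x_1:=0$ |
| (T6) | $i$ | $V_i^-\to h$ | $x_1=0$ | $x_1:=0$ |
| (T7) | | $V_1^-\to h$ | $x_1=0$ | $x_2:=0$ |
| $\tau_*$ | | $h\to V_1^-$ | $x_1\le0$ | $x_1:=-1$ |

If $v_i\ge0$ is a side condition, we widen the guard of its transition (T6) to $x_1\ge0$.

We also add *entries* from $\ell_{\rm in}$ to all other locations, and *exits* from $h$ and all block locations to $\ell_{\rm out}$. They have no guard and no update. Hence every state is reachable, and the only invariant is the whole state space.

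**Proof of (a).** Give level 1 to entries and exits, level 2 to $\tau_*$, and level 3 to (T1)–(T7). Values not specified below are 0.

Let $\eta_1$ be 2 at $\ell_{\rm in}$, 0 at $\ell_{\rm out}$, and 1 elsewhere. It ranks the entries and exits and is constant on the core.

Let $\eta_2$ be the label of $b$ at $b^\pm$, and 0 at $h$. The assignments among (T1)–(T7) preserve it, except that a widened (T6) may decrease it. The toss (T2) changes $H$ to $H\pm D$, which is $\theta$-gentle. Finally, $\tau_*$ changes $0$ to $-v_1\le-1$.

Let $\eta_3$ be as follows.

| $h$ | $V_i^+$ | source of a toss | other $b^+$ | $b^-$ other than $V_i^-$ | $V_i^-$ |
|---|---|---|---|---|---|
| $6x_1$ | 5 | 4 | 3 | 2 | 1 |

It is non-negative on the guards of (T1)–(T7), and each of these decreases it by a deterministic amount of at least 1. So $\eta$ is $\theta$-gentle.

For $d=1$ we save a dimension by using different entries and exits.

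- Each entry has guard $x_1\ge0$ and comes in two copies, one without update and one with $x_1:=-x_1$.
- Block locations and $\ell_{\rm in}$ have an exit with guard $x_1\le0$ and no update.
- Block locations and $h$ have an exit with guard $x_1\ge0$ and update $x_1:=-x_1$.

All states remain reachable and have an enabled transition. Choose an integer $\Lambda$ such that $\Lambda-1$ bounds the absolute values of the coefficients of all labels. Drop $\eta_1$ and put
$$\eta_2(\ell_{\rm in},x)=\Lambda(x_1+1),\qquad \eta_2(\ell_{\rm out},x)=\Lambda(x_1-1),\qquad \eta_3(\ell_{\rm out},x)=-1.$$
Then $\eta_2$ ranks the entries and does not increase along the exits, while $\eta_3$ ranks the exits.

**Proof of (b).** This part uses only core transitions. Let $k$ be the least level of a core transition, and let $f_\ell$ be $\eta_k$ at location $\ell$. No core transition increases $f$ in expectation.

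The transition $\tau_*$ bounds $f_h$ from below as $x_1\to-\infty$. Hence the coefficient of $x_1$ in $f_h$ is at most 0. Together with (T5), (T1) and (T6), this gives
$$f_h(0,x_2)\ge f_h(1,x_2)\ge f_{V_i^+}(0,x_2)\ge f_{V_i^-}(0,x_2)\ge f_h(0,x_2).$$
All these are therefore equalities. By (T7), $f_h(0,x_2)\ge f_h(0,0)$ for all $x_2$. It follows that $f_h$ is a constant $C$.

For every block, (T1) makes $f_{b^+}-f_{b^-}$ non-negative on $\mathbb D^d$, hence constant. For $V_i$ this constant is 0 by the chain above. So there are real numbers $v_i$ with
$$f_{V_i^+}=f_{V_i^-}=C+v_ix_1.$$
For a pin $(b,p,c,i)$, the transitions (T3), (T1) and (T4) now give
$$C+cv_i\ge f_{b^+}(p)\ge f_{b^-}(p)\ge C+cv_i.$$
Thus $f_{b^+}=f_{b^-}$, and this function equals $C+cv_i$ at $p$.

On the block of an equation, the identity $f(0)+f(2e_1)=2f(e_1)$ yields $v_i+v_j=v_k$. A widened (T6), taken at $x_1=1$, yields $v_i\ge0$. So $v$ satisfies the side conditions, and on every block $f$ is the label plus $C$.

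Consequently (T1)–(T7) preserve $f$ in expectation on their entire guards, except possibly for (T6) at $x_1>0$. None of them can have level $k$. Hence $\mathsf{Lv}(\tau_*)=k$. Since $\tau_*$ changes $C$ to $C-v_1$, we get $v_1\ge1$.

Each toss has level greater than $k$. Dimension $k$ is live at both of its successors, because (T1) is enabled there. The $B$-stability of the map at this toss is exactly (1). ∎

## 6 Hardness of Automated Synthesis

We now encode polynomial equations by bets. The result is a gap theorem: a root gives a gentle certificate, and without a root there is not even a stable one.

**Theorem 6.1 (two variables, arbitrarily small bets).** *Fix $\theta\in(0,1)$ and $B\ge0$. From $P\in\mathbb Z[y_1,\dots,y_n]$ one can compute linear coin pCFGs $\mathcal C_P^{\mathbb R}$ over $\mathbb R$ and $\mathcal C_P^{\mathbb Z}$ over $\mathbb Z$, with two variables and all states reachable, that satisfy the following.*

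1. *Let $K\subseteq\mathbb R$ be a field. If $P$ has a root in $K^n$, then $\mathcal C_P^{\mathbb R}$ has a 3-dimensional linear $\theta$-gentle map with coefficients in $K$. If $\mathcal C_P^{\mathbb R}$ has a linear $B$-stable map with coefficients in $K$, then $P$ has a root in $K^n$. The construction takes polynomial time if $\deg P\le4$.*
2. *If $P$ has an integer root, then $\mathcal C_P^{\mathbb Z}$ has a 3-dimensional linear $\theta$-gentle map with integer coefficients. If $\mathcal C_P^{\mathbb Z}$ has a linear $B$-stable map with real coefficients in $[-\Lambda,\Lambda]$, then $P$ has an integer root in $[-\Lambda,\Lambda]^n$.*

*Proof.* Fix integers $M\ge1/\theta$ and $\beta\ge\max(B,1)$. We describe two bet systems and apply Thm. 5.2.

*Part 1.* The unknowns are $v_1$, $u$, and one $a_i$ for each unknown $t_i$ of $A_P$. The side conditions are
$$u=2\beta v_1,\qquad a_1=2u,\qquad a_i+a_j=a_k\ \text{ for each equation } t_i+t_j=t_k.$$
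For each equation $t_it_j=t_k$, we take the bet
$$D=ux_1+a_ix_2,\qquad H=M\,(D+a_jx_1+a_kx_2).\tag{2}$$

Given a root of $P$, take $t$ as in (A2) and put $v_1=1$, $u=2\beta$, $a_i=ut_i$. Then $H=M(1+t_j)D$, so this is a $\theta$-gentle solution.

Conversely, take a $B$-stable solution. We have $u\ge2\beta>0$, so we may put $t_i=a_i/u$. The linear equations of $A_P$ hold by the side conditions.

Suppose that $ua_k\ne a_ia_j$ for some bet (2). Then $H$ and $H+D$ are linearly independent homogeneous functions of $x$. The open cone $\{H<0<H+D\}$ is nonempty, so it contains an integer vector. A large multiple of that vector violates (1), whatever $C$ is. Hence $t_it_j=t_k$, and (A1) gives a root with entries in $K$. This argument is valid for both choices of $\mathbb D$.

*Part 2.* Extend $A_P$ so that it also computes $t_i^{4M}$ for each of its original unknowns. Take the bet system of Part 1 for the extended system. For every unknown $t_i$, old or new, add the bet
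$$D=u,\qquad H=M\,(2ux_1+2a_ix_2+u).\tag{3}$$
If $t_i=a_i/u$ is an integer, then on $\mathbb Z^2$ the form $H$ is an odd multiple of $Mu$. So an integer root of $P$ still gives a $\theta$-gentle solution, with integer entries.

Conversely, take a $B$-stable solution. By Part 1, the numbers $t_i=a_i/u$ solve the extended system. Since $B\le u/2$, condition (1) for the bet (3) implies that $H+C$ takes no value in $[-u,-u/2)$ on $\mathbb Z^2$.

The values of $H+C$ form a coset of the group $2Mu(\mathbb Z+t_i\mathbb Z)$. This group is not dense, so $t_i$ is rational. If its reduced denominator is $q$, the spacing $2Mu/q$ must exceed $u/2$. Thus $q<4M$.

For an original unknown, the same bound applies to $t_i^{4M}$. This gives $q^{4M}<4M$, hence $q=1$. By (A1), $P$ has an integer root $y$, and $|y_j|=|a_{2j}-a_{2j+1}|/u\le\Lambda$. ∎

**Corollary 6.2 (hardness for all lazy-like notions).** *Let $\mathcal N$ be lazy-like. The following hold already for two program variables, whether the dimension is unrestricted or fixed to 3.*

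1. *$\mathrm{Exist}(\mathcal N,\mathbb Z,K)$ is $\Sigma^0_1$-hard for every field $K\subseteq\mathbb R$. No computable function of the program bounds the magnitude of the coefficients that a certificate needs.*
2. *$\mathrm{Exist}(\mathcal N,\mathbb R,\mathbb R)$ is $\exists\mathbb R$-hard, and $\mathrm{H10}(\mathbb Q)$ many-one reduces to $\mathrm{Exist}(\mathcal N,\mathbb R,\mathbb Q)$.*
3. *For every real algebraic number $\alpha$, some linear coin pCFG over $\mathbb R$ has a linear map in $\mathcal N$, and the coefficients of every such map generate a field containing $\alpha$.*

*Proof.* Apply Thm. 6.1 with the constants $\theta,B$ of $\mathcal N$. This gives the three reductions. A computable bound on coefficients would give a computable bound on the smallest integer root of $P$, which is impossible.

For item 3, let $p$ be the minimal polynomial of $\alpha$. Let $[r,r']$ be a rational interval in which $\alpha$ is its only root. Take $P$ to be
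$$p(y_1)^2+\big((y_1-r)(r'-y_1)-y_2^2\big)^2$$
with denominators cleared. It has real roots, and all of them have $y_1=\alpha$. ∎

By item 3, an algorithm that outputs rational certificates misses some programs that have a linear LLexRSM, however many LPs it solves.

If the relative size of the bets may approach 1, a single variable suffices. The proof, in Appendix B, uses approximate arithmetic whose precision the certificate itself is forced to supply.

**Theorem 6.3 (one variable, two dimensions).** *Let $\mathcal N$ be the class of LLexRSM maps, or of ε-fixable maps for some $\varepsilon\ge1$. The $\Sigma_1^0$-hardness, the $\exists\mathbb R$-hardness and the reduction from $\mathrm{H10}(\mathbb Q)$ in Cor. 6.2 hold for pCFGs with one variable and all states reachable, whether the dimension is unrestricted or fixed to 2.*

For undecidability of the LLexRSM problem, neither number can be lowered. Without variables the state space is finite. In dimension 1 stability is vacuous, so every LLexRSM map satisfies MCLC and existence reduces to an LP as in Appendix C.

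## 7 Matching Upper Bounds

The following bounds hold for any number of variables. The proof is in Appendix C.

**Theorem 7.1 (upper bounds).** *Let $\mathcal L$ be the class of LLexRSM maps.*

1. *$\mathrm{Exist}(\mathcal L,\mathbb R,\mathbb R)$ is in $\exists\mathbb R$, and $\mathrm{Exist}(\mathcal L,\mathbb R,\mathbb Q)$ many-one reduces to $\mathrm{H10}(\mathbb Q)$.*
2. *$\mathrm{Exist}(\mathcal L,\mathbb Z,\mathbb Q)$ and $\mathrm{Exist}(\mathcal L,\mathbb Z,\mathbb R)$ are in $\Sigma^0_1$.*
3. *For maps with MCLC, existence is decidable over both domains, and rational coefficients suffice.*

The delicate case is $\mathrm{Exist}(\mathcal L,\mathbb Z,\mathbb R)$, which asks for real coefficients that satisfy a condition at all integer points. We show that a finite rational case split always witnesses such a condition.

**Corollary 7.2 (classification).** *For linear coin pCFGs, existence of a linear LLexRSM map is:*

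- *$\Sigma^0_1$-complete over integer variables, with real or rational coefficients;*
- *$\exists\mathbb R$-complete over real variables with real coefficients;*
- *many-one equivalent to $\mathrm{H10}(\mathbb Q)$ over real variables with rational coefficients.* ∎

## 8 Related Work

The closest work is [20], from which we take fixability, LLexRSMs and MCLC. It observes that stability makes the Farkas constraints nonlinear, and gives a complete algorithm for the MCLC subclass. Our results show that no other encoding removes this obstacle. The follow-up [21] extends the soundness of lazy certificates to polynomial templates and $\omega$-regular properties, and evaluates a synthesis algorithm experimentally. We know of no earlier undecidability or $\exists\mathbb R$-hardness result for linear lazy or fixable certificates.

Known lower bounds for related linear certificates stay within decidable classes. Besides the coNP-completeness results for integer loops [2, 3], existence of a linear ranking supermartingale under angelic nondeterminism is NP-hard [8]. Our programs have no angelic choices.

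Stability says that a half-space is inductive, which links our problem to invariant synthesis. Bilinear Farkas constraints for linear invariants go back to [10]. Half-spaces that are inductive because of gaps between integer values are studied for Petri nets in [9]. Existence of invariants is undecidable for linear integer arithmetic [19], semilinear sets [12] and convex polyhedra [15]. Those results leave the number of inequalities unbounded, whereas the size of our template is known in advance.

Two of our ideas are classical in other settings. Encoding multiplication by proportionality is in the tradition of von Staudt's constructions and Mnëv's universality theorem (see [5]). The proof of Thm. 4.4 is a version of the gambler's doubling strategy. Related unsoundness examples for negative supermartingales appear in [7, 11].

## 9 Conclusion

We classified the existence problem for linear LLexRSMs over linear fair-coin programs. Over two integer variables, it is decidable under MCLC and becomes undecidable under every relative relaxation $\theta\in(0,1)$.

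Two questions remain open. One is whether some sound prover that always halts accepts every linear integer program that has a linear LLexRSM. The other is whether existence under $\theta$-MCLC is decidable for one integer variable when $\theta\in(0,1)$ is fixed.

## References

1. S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL 2018.
2. A. M. Ben-Amram, S. Genaim. Ranking functions for linear-constraint loops. J. ACM 61(4), 2014.
3. A. M. Ben-Amram, S. Genaim. Complexity of Bradley-Manna-Sipma lexicographic ranking functions. CAV 2015.
4. M. Bhargava, A. Burungale. A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130, 2026.
5. A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. M. Ziegler. *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.
6. A. R. Bradley, Z. Manna, H. B. Sipma. Linear ranking with reachability. CAV 2005.
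7. K. Chatterjee, E. K. Goharshady, P. Novotný, J. Zárevúcky, Đ. Žikelić. On lexicographic proof rules for probabilistic termination. FM 2021.
8. K. Chatterjee, H. Fu, P. Novotný, R. Hasheminezhad. Algorithmic analysis of qualitative and quantitative termination problems for affine probabilistic programs. POPL 2016.
9. P. Chini, F. Furbach. Petri net invariant synthesis. NETYS 2021.
10. M. Colón, S. Sankaranarayanan, H. B. Sipma. Linear invariant generation using non-linear constraint solving. CAV 2003.
11. L. M. Ferrer Fioriti, H. Hermanns. Probabilistic termination: soundness, completeness, and compositionality. POPL 2015.
12. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, J. Worrell. On the Monniaux problem in abstract interpretation. arXiv:1907.08257, 2019.
13. R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. Ann. of Math. 128, 1988.
14. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
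15. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
16. OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.
17. M. Schaefer, D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput. Syst. 60, 2017.
18. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
19. S. Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.
20. T. Takisaka, L. Zhang, C. Wang, J. Liu. Lexicographic ranking supermartingales with lazy lower bounds. CAV 2024; arXiv:2304.11363.
21. T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798, 2026.

## A Proofs for Section 4

*Proof of Prop. 4.3.* A $\theta$-gentle map satisfies the second inequality of Def. 3.2 in every dimension. Since $\theta<1$, $\theta$-MCLC implies the LLexRSM condition. That condition excludes all recoveries.

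An ε-fixable map is also an LLexRSM map. Indeed, a negative value is fixed to the least possible value $-\varepsilon$, so the ranking condition forces the fixed value at every successor to be $-\varepsilon$.

It remains to show that a $\theta$-gentle map is ε-fixable. Put $\phi(y)=y$ for $y\ge0$ and $\phi(y)=-\varepsilon$ otherwise. In any profile, the fixed current value is $\phi(y)$, and the fixed next value is at most $\phi(Y)$. There are three cases.

- If $Y$ is constant and the profile is unranked, then $\phi(Y)\le\phi(y)$ by monotonicity.
- If the profile is ranked, then $Y$ is constant, $y\ge0$, and $\phi(Y)\le\max(Y,-\varepsilon)\le y-1$.
- If $Y=y\pm z$ with $|z|\le\theta|y|$, both outcomes have the sign of $y$, so $\mathbb E\phi(Y)=\phi(y)$. ∎

*Proof of Thm. 4.4.* Suppose that for no $B$ are all $R$-maps $B$-stable. Then, for every $j\in\mathbb N$, the rule $R$ contains a recovery with current value $y_j<-j$ that occurs on some coin pCFG. By admissibility it comes from a toss, with outcomes $p_j\ge0$ and $q_j<0$.

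We build a program that is not AST but has an $R$-map. Its data is a tuple $(y,r,i,j)$ from a countable set. We code this tuple in a single variable, so simultaneous updates are allowed. The invariant is the set of reachable states.

From $\ell_{\rm in}$, the program sets the tuple to zero and moves to $\ell_A$. It continues as follows.

- At $\ell_A$, if $y\ge0$, set $(y,r,i):=(y-1,\,r+1,\,r+2)$ and stay at $\ell_A$.
- At $\ell_A$, if $y<0$ and $i\ge1$, decrement $i$, set $j$ to the least index with $y_j\le y$, and move to $\ell_T$.
- At $\ell_A$, in all other cases, move to $\ell_{\rm out}$.
- At $\ell_T$, toss between $\ell_P$ and $\ell_Q$. These set $y:=p_j$ and $y:=q_j$, respectively, and return to $\ell_A$.

The initialization and the first transition listed have level 1. The others have level 2. Define $\eta$ by the following table.

| | $\ell_{\rm in}$ | $\ell_A$ | $\ell_T$ | $\ell_P$ | $\ell_Q$ | $\ell_{\rm out}$ |
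|---|---|---|---|---|---|---|
| $\eta_1$ | 1 | $y$ | $y_j$ | $p_j$ | $q_j$ | $y$ |
| $\eta_2$ | 0 | $3i+1$ | $3i+3$ | $3i+2$ | $3i+2$ | 0 |

The profile of the toss in dimension 1 is the $j$-th recovery. Every other profile is admissible with a constant next value, hence gentle. So $\eta$ is an $R$-map.

To terminate with a given value $r\ge1$, the program must choose $\ell_Q$ in $r+1$ consecutive tosses after $r$ takes that value. It therefore terminates with probability at most $\sum_{r\ge1}2^{-(r+1)}=1/2$. This contradicts soundness. ∎

## B Proof of Theorem 6.3

By Thm. 5.2 and Prop. 4.3, it suffices to construct bet systems with $d=1$ and two properties. A root of $P$ must give a $\theta$-gentle solution for some $\theta<1$, which may depend on the root. A $0$-stable solution must give a root of $P$. We write $x$ for $x_1$.

**Real variables.** Take unknowns $u=v_1$ and $a_i$. The side conditions are $a_i\ge u$, $a_1=2u$, and $a_i+a_j=a_k$ for each sum in $A_P$. Take the bet $(2ux,\,ux)$. For each equation $t_it_j=t_k$, take the bet
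$$(F+F',\,F-F'),\qquad\text{where } F=ux+a_i,\quad F'=a_jx+a_k.$$

Given $t$ as in (A2), put $u=1$ and $a_i=t_i$. Then $F'=t_jF$, so the solution is $\theta$-gentle for some $\theta<1$.

Conversely, take a $0$-stable solution. In each bet, the two outcomes $H\pm D+C$ have positive slopes. They must have the same root: otherwise, at the smaller root, one outcome is 0 and their mean is negative, contrary to (1).

The first bet therefore gives $C=0$, and the others give $a_i/u=a_k/a_j$. So $t_i=a_i/u$ solves $A_P$. Both directions stay within any given field $K$, and the construction takes polynomial time if $\deg P\le 4$.

**Integer variables.** We first set up three tools. Let $w=v_1$ and $\delta=10w$, and consider a $0$-stable solution over $\mathbb Z$.

*Bounding the offset.* Include the bet $(2wx,\,wx)$, whose outcomes are $wx+C$ and $3wx+C$.

- If $C\ge w$, take $x=-\lfloor C/w\rfloor\le-1$. Then $0\le wx+C<w$ and $2wx+C<0$.
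- If $C\le-9w$, take $x=\lceil -C/(3w)\rceil\ge3$. Then $0\le3wx+C<3w$ and $2wx+C<0$.

Both cases contradict (1), so $-9w<C<w$. Consequently, for every bet,
$$\text{no integer } x \text{ has } H(x)\le-\delta \text{ and } H(x)+|D(x)|\ge\delta-w.\tag{4}$$

*Rounding.* Let $\mathrm{Grid}(a,b)$ consist of the two bets $(2ax+a\pm2b,\ a-w)$. We claim that, if $a\ge\delta$, they force
$$|b-as|<\delta/2\quad\text{for some } s\in\tfrac12\mathbb Z.\tag{5}$$
Put $\rho=2b/a$. By (4), $H$ avoids $[-a+\delta,-\delta]$. So neither $\rho$ nor $-\rho$ lies in $[\delta/a,\,1-\delta/a]$ modulo 2. If $\rho$ were at distance at least $\delta/a$ from $\mathbb Z$, one of them would, according to the parity of $\lfloor\rho\rfloor$. This proves (5).

*Comparing ratios.* Let $\mathrm{Ratio}(a,b;a',b')$ consist of the two bets $(F+F',\,F-F')$ with $F=ax\pm50b$ and $F'=a'x\pm50b'$, using the same sign in both. We claim that, if $a,a'\ge\delta$, they force
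$$|b/a-b'/a'|<1/10.\tag{6}$$
By symmetry, assume $a\le a'$. Choose the sign so that the roots $r,r'$ of $F,F'$ satisfy $r\le r'$. If (6) fails, then $r'-r\ge5$. At the integer $x\in[r+1,r+2)$ we have
$$H(x)<2a-3a'\le-\delta,\qquad H(x)+|D(x)|\ge2F(x)\ge2a\ge\delta.$$
This contradicts (4).

*The bet system.* Extend $A_P$ by the square of each original unknown. Take unknowns $w$, $u$, and $a_i,b_i$ for every $t_i$ of the extended system. The side conditions are
$$b_i\ge0,\qquad u=10\delta+2\sum_ib_i,\qquad a_i\ge u,\qquad a_1=2u,$$
together with $a_i+a_j=a_k$ for each sum. The bets are:

- $(2wx,\,wx)$;
- $\mathrm{Grid}(u,a_i)$ and $\mathrm{Ratio}(u,a_i;\delta,b_i)$ for every $i$;
- $\mathrm{Grid}(a_j,a_k)$ and $\mathrm{Ratio}(u,a_i;a_j,a_k)$ for every equation $t_it_j=t_k$.

*From a root to a gentle solution.* Take an integer solution $t$ as in (A2). Put $w=1$ and $b_i=\delta t_i$, define $u$ by its side condition, and put $a_i=ut_i$.

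In each $\mathrm{Grid}(a,b)$, the ratio $b/a$ is an integer. So $H$ is an odd multiple of $a$, and $|D|\le(1-w/a)|H|$. In each $\mathrm{Ratio}(a,b;a',b')$, the two ratios agree, so $|D|=\frac{|a-a'|}{a+a'}|H|$. There are finitely many bets. Hence this integer solution is $\theta$-gentle for some $\theta<1$.

*From a stable solution to a root.* The side conditions give $a_i\ge u\ge10\delta$. By (5), there are positive $t_i\in\frac12\mathbb Z$ with
$$|a_i-ut_i|<\delta/2\le u/20.$$
These numbers satisfy the linear equations of the extended system up to an error below $1/2$, hence exactly. By (6), $t_i<b_i/\delta+3/20$, and therefore
$$2\delta t_i<2b_i+\delta\le u-9\delta.\tag{7}$$

Consider an equation $t_it_j=t_k$. By (5), $|a_k-a_js|<\delta/2$ for some $s\in\frac12\mathbb Z$. By (6),
$$|s-t_i|<\tfrac1{20}+\tfrac1{10}+\tfrac1{20}<\tfrac12,$$
so $s=t_i$. Using (7), we obtain
$$u\,|t_k-t_it_j|\ \le\ |ut_k-a_k|+|a_k-a_jt_i|+t_i\,|a_j-ut_j|\ <\ \delta+\frac{\delta t_i}{2}\ <\ \frac u4.$$
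Since $t_k-t_it_j\in\frac14\mathbb Z$, it is zero.

Thus $t$ solves the extended system. Each original $t_i$ lies in $\frac12\mathbb Z$ together with its square, so it is an integer. By (A1), $P$ has an integer root. ∎

## C Proof of Theorem 7.1

Components that rank no transition can be deleted. So we may assume that the dimension is at most the number of transitions, and there are finitely many level assignments.

For a fixed level assignment, Def. 3.1 is a polynomially long list of conditions
$$\mathbb D^d\cap \Pi\cap\{f<0\le g\}=\emptyset.\tag{8}$$
Here $\Pi$ is given by rational linear inequalities. The functions $f,g$ are linear in $x$, with coefficients that depend affinely on those of $\eta$. For ranking and non-negativity, $g=0$. For stability, $f=\eta_k(s)$ and $g=\eta_k(s')$, and there is one condition for each successor and each transition of level at least $k$ that may be enabled there.

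**Item 1.** Motzkin's transposition theorem [18] states that $Ax<b,\ A'x\le b'$ has no real solution if and only if there are $z,z'\ge0$ such that $zA+z'A'=0$ and
$$zb+z'b'<0\qquad\text{or}\qquad \big(zb+z'b'\le0\ \text{ and }\ z\ne0\big).$$
For rational data, the multipliers can be chosen rational.

So each condition (8) is an existential formula in the coefficients of $\eta$. Encoding the levels by 0/1 unknowns gives an existential sentence of polynomial size. Over $\mathbb R$, this proves membership in $\exists\mathbb R$.

Over $\mathbb Q$, express non-negativity by sums of four squares and non-vanishing by the existence of an inverse. Then combine the equations by products and sums of squares. The result is an instance of $\mathrm{H10}(\mathbb Q)$.

**Item 2.** Over $\mathbb Z$, strict inequalities in $\Pi$ can be tightened to weak ones. Rational certificates can be enumerated and checked in Presburger arithmetic.

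For real coefficients we use the flatness theorem [13]: for each $e$ there is a constant $\omega_e$ such that every convex body in $\mathbb R^e$ with no interior integer point has width at most $\omega_e$ under some nonzero integer linear functional.

**Lemma C.1.** *Let $\Pi$ be a closed rational polyhedron, and let $f,g$ be real affine functions such that $Q=\Pi\cap\{f<0\le g\}$ has no integer point. Then $\Pi\cap\mathbb Z^d$ is covered by finitely many rational polyhedra, each disjoint from $\{f<0\le g\}$.*

*Proof.* We use induction on $\dim\Pi$. The claim is trivial if $Q$ is empty or $\Pi$ has no integer point. Otherwise $\dim\Pi\ge1$.

It suffices to find an integer linear functional $c$ that is non-constant on $\Pi$ and bounded on $Q$. For a large integer $m$, the polyhedra $\Pi\cap\{c\le-m\}$ and $\Pi\cap\{c\ge m\}$ then miss $Q$. The remaining integer points lie in the slices $\Pi\cap\{c=j\}$ with $|j|<m$, to which the induction hypothesis applies.

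Suppose first that $\Pi\cap\{g\ge0\}$ has smaller dimension than $\Pi$. Then $g\le0$ on $\Pi$, so this set is a proper face. An integer normal of a facet that contains it is a suitable $c$.

Otherwise, $Q$ contains a ball of the affine hull of $\Pi$. The integer points of this hull form a full-rank affine lattice in it. Apply the flatness theorem, in this lattice, to the closure of $Q\cap\{\|x\|\le R\}$ for all large integers $R$.

These bodies contain a common ball, so only finitely many lattice functionals can give any of them width at most $\omega_{\dim\Pi}$. One functional therefore works for arbitrarily large $R$, and it is bounded on $Q$. A multiple of it extends to an integer functional $c$ on $\mathbb R^d$. ∎

Now enumerate all level assignments together with, for each condition (8), a finite list of rational polyhedra. Check in Presburger arithmetic that each list covers its $\Pi\cap\mathbb Z^d$. Then decide, in the theory of the reals, whether some coefficients make every listed polyhedron disjoint from its set $\{f<0\le g\}$.

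If the answer is yes, a certificate exists. By Lemma C.1, the search succeeds whenever one exists.

**Item 3.** Fix the levels and, for each dimension, one of the two alternatives of MCLC. Every condition then says that some $f$ is non-negative on $\Pi\cap\mathbb D^d$. Discard the conditions for which this set is empty.

In the others, replace the set by its closure if $\mathbb D=\mathbb R$, and by its integer hull if $\mathbb D=\mathbb Z$, as in [2]. Both are computable rational polyhedra [18]. Farkas' lemma now gives a rational LP in the coefficients of $\eta$, as in [20]. There are finitely many such LPs, and each feasible one has a rational solution. ∎
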